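# An Omitted Mode Costs Its Parameter Count: Fencing Polynomial Guards from Unlabeled Contacts in Dithered, Finely Stepped Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

A code world model that omits a hybrid mode can pass a sampling gate and then be exploited by its planner. The known defense fences the places where the model was refuted. Its cost bound is exponential in the dimension of the mode's boundary, and it does not guarantee that good play is restored. We give such a guarantee, at polynomial cost, for modes described by polynomials.

The plant is any bounded-force second-order system in $\mathbb R^d$ with Gaussian dither and time step $h$. The mode fires on crossing any of $k$ unknown, well-conditioned surfaces drawn from a known $n$-dimensional space of polynomials of degree at most $D$. The surfaces may intersect, and a contact does not say which one fired. Returns are counted up to the first contact. We construct a fence from the frozen positions alone. If $h$ is inverse-polynomially small, a planner that is optimal for the fenced model has total regret at most
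$$C_D\,kn+Kh^{c_D}$$
over any $K$ tasks, against policies that know the mode. The mode's rarity does not enter. The proof rests on a finite-precision irreducible decomposition of a real hypersurface whose exponents do not depend on $d$.

Four lower bounds delimit the result. For the space of all degree-$D$ polynomials, the term $kn$ is optimal up to a factor $O_D(\log(1/h))$. Detecting even one wall before the task is known takes $e^{\Omega(d)}$ rollouts. One conjunction of guards forces regret $e^{\Omega(d)}$. Without dither, $k\le d$ walls force regret $\Omega(2^k)$. The guarantee counts interactions with the plant; we do not give a polynomial-time implementation.

## 1 Introduction

Aguilar Martín (2026b) showed that a gate of $N$ random rollouts misses a hybrid mode of rarity $r$ with probability $(1-r)^N$, and that a planner can lose almost its whole return on the accepted model. That paper tried two remedies. Rewriting the model from data worked on one-dimensional clamps and failed on two discs. Fencing refuted predictions came with a packing bound, exponential in the boundary's dimension, and the paper was explicit that this bounds neither the total number of violations nor the time to recovery. Its sequel (Aguilar Martín, 2026c) found on a ring that fences do much better when they are extended along the boundary and kept across episodes.

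The question left open is how much real experience it takes to undo an omission. If the mode is a short rule, the cost might be governed by the length of the rule rather than by the size of its boundary.

One case is easy. A first contact lies on the boundary, so it gives a linear equation in the coefficients of the guard. With one guard and exact contact points, fence the common zeros of all candidate polynomials that vanish at the contacts so far. Each unfenced contact lowers a dimension, so there are fewer than $n$ of them.

With $k$ guards, the learner does not know which equation belongs to which guard. The standard device of multiplying the guards together (Vidal, Ma and Sastry, 2005) raises the dimension to $\binom{d+kD}{kD}$. Also, a freeze mode locates a contact only to within one step. At finite precision, a surface can be nearly reducible and two surfaces can nearly share a component, at any scale. We show that a small dither and a fine time step overcome both difficulties.

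There are three contributions.

1. **A fence that restores near-optimal play** (Sections 3 and 5). Under the assumptions of Section 2, the regret is $O_D(kn)+Kh^{c_D}$ plus the planner's own optimization error. For $k$ walls and spheres the first term is $O(kd)$.
2. **Irreducible components at finite precision** (Section 4). Outside a set that no dithered policy is likely to hit, a degree-$D$ guard splits into at most $D$ pieces. On each piece, a polynomial of degree at most $D$ is either small everywhere or very small only on a set that is hard to hit.
3. **Lower bounds** (Section 6). The parameter count is necessary up to a logarithm. Verification in advance, conjunctions of guards, and the absence of dither each lead to exponential cost.

The scope is as follows. The guards are regular polynomials of fixed degree, combined by "or". The time step is inverse-polynomially small, with a large exponent. The benchmark gains nothing after its first contact. Section 8 discusses these restrictions.

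## 2 The instrument

### 2.1 A dithered semi-implicit plant

Let $B$ be the closed unit ball of $\mathbb R^d$, with $d\ge2$. Fix $\Lambda\ge2$ and a time step $h=1/T$. For $t=0,\dots,T-1$,
$$v_{t+1}=v_t+hF_t+s\sqrt h\,\xi_t,\qquad x_{t+1}=x_t+hv_{t+1}.$$
The $\xi_t$ are independent standard Gaussian vectors, and the dither level satisfies $1/\Lambda\le s\le\Lambda$. The force $F_t$ is any measurable function of the history and the current action with $|F_t|\le\Lambda$. It need not be continuous, and we assume no controllability. The initial state $(x_0,v_0)$ is an arbitrary random center plus an independent $N(0,s^2I)$ vector.

A run is cut off just before the first index with $|x_t|>1$ or $|v_t|>\Lambda$. The **free path** is the polygon through the remaining positions $x_0,\dots,x_L$; it is empty if the initial state is cut off. It is what the mode-blind model produces. It lies in $B$ and has steps of length at most $\Lambda h$.

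Arrival at $x_t$ pays a reward $r_t\in[0,h]$, which may depend on the history. A **task** consists of the action set, force law, dither level, initial law and rewards. Policies may be randomized and history-dependent.

### 2.2 Guards and contacts

Let $\mathcal P_N$ be the real polynomials on $\mathbb R^d$ of degree at most $N$, with norm $\|f\|=\sup_B|f|$. We call $f$ a *unit* polynomial if $\|f\|=1$. The learner knows a subspace $\mathcal G\subseteq\mathcal P_D$ of dimension $n$.

The omitted mode is given by fixed, unknown unit polynomials $g_1,\dots,g_k\in\mathcal G$, the **guards**. We assume they are **regular**:
$$|g_j(x)|+|\nabla g_j(x)|\ge1/\Lambda\qquad(x\in B).$$
Write $Z_j=\{x\in B:g_j(x)=0\}$ and $V=\bigcup_jZ_j$. Nothing is assumed about how different guards meet.

A **contact** occurs at the first $t<L$ such that $g_j(x_t)g_j(x_{t+1})\le0$ for some $j$. The mover freezes at $x_t$ and the episode ends. The learner does not see $j$. The segment $[x_t,x_{t+1}]$ meets $V$, and we call its first point in $V$ the **crossing point**. It lies within $\Lambda h$ of the frozen position.

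From a start where all guards are negative, a contact is exactly the first landing in $\bigcup_j\{g_j\ge0\}$. This is the trigger used by Aguilar Martín (2026b). That paper's walls and discs belong to $\mathcal G=\operatorname{span}\{1,x^{(1)},\dots,x^{(d)},|x|^2\}$, for which $n=d+2$.

### 2.3 Planner and regret

Let $\tau$ be the contact index, or $L$ if there is no contact. The true value of a policy is $J(\pi)=\mathbb E\sum_{t=1}^{\tau}r_t$.

A **fence** is a Borel set $\mathcal F\subseteq B$. The fenced model is the mode-blind model, stopped at the first $t$ with $x_t\in\mathcal F$. Its value $J^{\mathcal F}(\pi)$ is defined in the same way. A contact whose frozen position lies outside $\mathcal F$ is a **surprise**.

In episode $i$ a task is presented, possibly chosen adversarially from the past. The planner receives the current fence $\mathcal F_i$ and chooses a policy $\pi_i$. Set
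$$\mathrm{gap}_i=\sup_\pi J_i^{\mathcal F_i}(\pi)-J_i^{\mathcal F_i}(\pi_i),\qquad \mathrm{Reg}_K=\mathbb E\sum_{i=1}^K\Big(\sup_\pi J_i(\pi)-J_i(\pi_i)\Big).$$
Thus $\mathrm{gap}_i$ is the planner's error on the model it was given, and $\mathrm{Reg}_K$ compares it with policies that know the guards.

## 3 Theory: what a contact buys

Let $a\in(0,1)$ be the constant, depending only on $D$, supplied by Propositions 1 and 2 below. Put
$$\eta=h^{1/(12D^3)},\qquad\gamma=2\eta^{1/3},\qquad m=\lceil12n/a\rceil,\qquad K_0=\lfloor h^{-a/4}\rfloor.$$

**Definition (the algebraic fence).** Record the frozen position of every surprise. A *bundle* is a set $S$ of $(D+1)m$ records such that some unit $q\in\mathcal G$ satisfies $|q|\le h^{2/3}$ at all of them. For a bundle $S$, let
$$\mathcal F(S)=\big\{x\in B:\ |f(x)|\le\gamma\text{ for every unit }f\in\mathcal G\text{ with }|f|\le\eta\text{ at $m$ or more records of }S\big\}.$$
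The fence is the union of $\mathcal F(S)$ over all bundles. The records are erased after each block of $K_0$ episodes.

The fitted polynomial $q$ serves only as evidence that the records belong together. Fencing its zero set could invent a mode, because $q$ may have a spurious factor. The construction uses neither $k$ nor the plant nor the rewards.

**Theorem 1 (an omitted mode costs its parameter count).** For every $D\ge1$ there are $C,c>0$ such that the following holds in the setting of Section 2 whenever $h\le(\Lambda kd)^{-C}$. For every sequence of tasks, every planner and every $K$, the algebraic fence gives
$$\mathrm{Reg}_K\le Ckn+Kh^c+\mathbb E\sum_{i=1}^K\mathrm{gap}_i .$$
Moreover, with probability at least $1-h^c$, any given block has at most $Ckn$ surprises and all its fences lie in $\{\min_j|g_j|\le\gamma\}$.

In particular, if also $h\le K^{-1/c}$, an exact planner has total regret $O_D(kn)$. The dither level and the conditioning of the guards affect how small $h$ must be. They do not affect the bound on surprises.

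## 4 The mechanism: a guard has at most $D$ pieces at finite precision

In Sections 4 and 5, constants $C,c>0$ depend only on $D$ and on auxiliary parameters $N,\theta,\nu$, which are eventually set as functions of $D$. We write $A\lesssim A'$ for $A\le(\Lambda kd)^CA'$. We assume $h\le(\Lambda kd)^{-C_0}$, with $C_0$ chosen last. Any fixed positive power of $h$ therefore absorbs the factors hidden by $\lesssim$.

For a Borel set $A\subseteq B$, define its **hit probability**
$$\omega(A)=\sup_{\text{tasks, policies}}\Pr(\text{the free path meets }A).$$
This is monotone and subadditive. All sets to which we apply it are semialgebraic.

### 4.1 Polynomial estimates that do not depend on dimension

We use four standard facts about polynomials of degree at most $N$.

- **(P1)** On $B$, $|\nabla f|\le N^2\|f\|$ (Kellogg, 1928). Hence $\nabla f$ is $N^4\|f\|$-Lipschitz on $B$.
- **(P2)** Doubling the radius of a ball multiplies $\sup|f|$ by at most $C$. To see this, restrict to lines through the center.
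- **(P3)** On a compact convex set, $\sup|f_1f_2|\ge c\sup|f_1|\sup|f_2|$. Restrict to the segment joining the two maximizers and use compactness in one variable. It follows that at some point both $|f_i|$ are at least $c$ times their suprema.
- **(P4)** If $0<|u|\le1$, the set $\{|f|\le\varepsilon,\ |u\cdot\nabla f|\ge\beta\}$ meets each line parallel to $u$ in length at most $2N\varepsilon/\beta$. Indeed, $f$ has at most $N$ intervals of monotonicity on the line.

**Lemma 1.** If $f\in\mathcal P_N$ is a unit polynomial and $x\sim N(\mu,\sigma^2I)$, in any dimension, then $\Pr(x\in B,\ |f(x)|\le\varepsilon)\le C\varepsilon^{1/N}/\sigma$.

*Proof.* Write $f=\sum_if_i$ in homogeneous parts and put $A=2N^{2N+1}$. Choose $i$ maximizing $A^i\|f_i\|$. Then $\|f_i\|\ge A^{-N}/(N+1)$, and $\|f_l\|\le\|f_i\|/A$ for $l>i$. Choose a unit vector $w$ with $|f_i(w)|=\|f_i\|$. By (P1), on $B$,
$$|\partial_w^if|\ge i!\,\|f_i\|-\sum_{l>i}N^{2N}\|f_l\|\ge\|f_i\|/2\ge c.$$
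If $i\ge1$, we use the sublevel estimate of Carbery, Christ and Wright (1999): a function on an interval whose $i$th derivative has modulus at least $c$ is $\varepsilon$-small on length at most $C_i(\varepsilon/c)^{1/i}$. If $i=0$, the sublevel set is empty unless $\varepsilon\ge c$. Chords of $B$ have length at most $2$, so in either case the set meets each line parallel to $w$ in length at most $C\varepsilon^{1/N}$. Now condition on the coordinates of $x$ orthogonal to $w$. ∎

### 4.2 No policy can aim at a corner

For the analysis, continue the process past its cutoff with zero force. A bounded force cannot cancel the most recent dither.

**Lemma 2.** There is $\sigma$ with $1/\sigma\lesssim1$ such that, for every task and policy, every $t\le T$, every $\nu>1$ and every Borel $A\subseteq\mathbb R^{2d}$,
$$\Pr\big((x_t,v_t)\in A\big)\le e^{\nu}\Big(\sup_\mu N(\mu,\sigma^2I)(A)\Big)^{1-1/\nu}.$$

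*Proof.* Let $\ell=\lceil\Lambda^{-4}/h\rceil\ge2$. Let $\Pr'$ be the law under which the force is not applied during the last $\min(t,\ell)$ steps before $t$. The corresponding Gaussian innovations are shifted by predictable vectors $F_u\sqrt h/s$, whose squared lengths sum to at most $\ell h\Lambda^4\le2$. The likelihood ratio $R=d\Pr/d\Pr'$ therefore satisfies $\mathbb E'R^\nu\le e^{\nu(\nu-1)}$. Hölder's inequality gives $\Pr(\cdot)\le e^\nu\Pr'(\cdot)^{1-1/\nu}$.

Suppose $t\ge\ell$. Under $\Pr'$, and given the history at time $t-\ell$, the state $(x_t,v_t)$ is Gaussian with independent coordinate pairs. For $\alpha^2+\beta^2=1$, each coordinate of $\alpha x_t+\beta v_t$ has variance
$$s^2h\sum_{i=1}^{\ell}(\alpha ih+\beta)^2=s^2\ell h\Big[\Big(\alpha h\tfrac{\ell+1}{2}+\beta\Big)^2+\alpha^2h^2\tfrac{\ell^2-1}{12}\Big]\ge c\Lambda^{-14}.$$
If $t<\ell$, condition on the initial center instead. The initial Gaussian is transported by the shear $(x,v)\mapsto(x+thv,v)$, whose singular values are at least $1/2$.

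In both cases the conditional covariance is at least $\sigma^2I$ with $\sigma^2=c\Lambda^{-14}$. So the law under $\Pr'$ is a mixture of laws $N(\mu,\sigma^2I)$. ∎

Call a polynomial $\Psi(x,u)$ on $\mathbb R^d\times\mathbb R^d$ a **line polynomial** if $\Psi(x+tu,u)=\Psi(x,u)$ for all $t$. Write $\|\Psi\|=\sup_{B\times B}|\Psi|$.

**Lemma 3.** Let $\Psi\ne0$ be a line polynomial of degree at most $N$, and let $\varepsilon=h^\theta$ with $0<\theta\le1$. Then
$$X=\Big\{p\in V:\sup_{u\in B}|\Psi(p,u)|\le\varepsilon\|\Psi\|\Big\}\quad\text{satisfies}\quad\omega(X)\lesssim\varepsilon^{1/(2N)}.$$

*Proof.* Normalize so that $\|\Psi\|=|\Psi(x^*,u^*)|=1$. Put $\rho=1/(4N^2)$, $u_0=(1-\rho)u^*$, and $u_i=u_0+\rho e_i$ for $1\le i\le d$. These vectors lie in $B$, and $|\Psi(x^*,u_i)|\ge1/2$ by (P1).

Let $p\in X\cap Z_j$. By regularity, some partial derivative of $g_j$ at $p$ has modulus at least $1/(\Lambda\sqrt d)$. Hence $|u_i\cdot\nabla g_j(p)|\ge\beta:=\rho/(2\Lambda\sqrt d)$ for some $i\in\{0,\dots,d\}$. By (P1), every $x\in B$ within $\Lambda\varepsilon$ of $p$ belongs to
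$$A_{ij}=\big\{x\in B:\ |\Psi(x,u_i)|\le2N^2\Lambda\varepsilon,\ \ |g_j(x)|\le D^2\Lambda\varepsilon,\ \ |u_i\cdot\nabla g_j(x)|\ge\beta/2\big\}.$$

We bound the mass of $A_{ij}$ under $N(\mu,\sigma^2I)$, and may assume $u_i\ne0$. The polynomial $\Psi(\cdot,u_i)$ depends only on the projection to $u_i^\perp$, and it has norm at least $1/2$ on the unit ball there. By Lemma 1, the first constraint confines that projection to a set of mass $\lesssim\varepsilon^{1/N}$. Given the projection, the other two constraints have probability $\lesssim\varepsilon$ by (P4). The mass is thus $\lesssim\varepsilon^{1+1/N}$. Lemma 2 with $\nu=2N+2$ gives
$$\Pr(x_t\in A_{ij})\lesssim\varepsilon^{1+1/(2N)}.$$

Consider the indices divisible by $\lfloor\varepsilon/h\rfloor$; there are at most $3/\varepsilon$ of them. Every point of the free path is within $\Lambda\varepsilon$ of $x_t$ for one such $t\le L$. A union bound over $t,i,j$ finishes the proof. ∎

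### 4.3 A polynomial takes at most $D$ orders of magnitude on a guard

The next lemma is the central estimate. A generic line meets a degree-$D$ hypersurface in at most $D$ points, and the sizes of another polynomial at those points turn out to be almost independent of the line.

**Lemma 4.** For $N\ge1$ and $0<\theta\le1$ there is $a'=a'(D,N,\theta)>0$ with the following property. Let $q\in\mathcal P_D$ be a unit polynomial and let $P\in\mathcal P_N$. There are a set $X\subseteq V$ with $\omega(X)\le h^{a'}$ and at most $D$ **windows** $[\lambda_i,h^{-\theta}\lambda_i]$, $\lambda_i\ge0$, such that for every $p\in V\setminus X$ with $|q(p)|\le\sqrt h$, the number $|P(p)|$ is within $C\|P\|\,|q(p)|^{1/D}$ of a window.

In particular, $|P(p)|$ lies in a window whenever $p\in V\setminus X$ and $q(p)=0$.

*Proof.* If $q$ is constant there is nothing to prove. Otherwise let $e=\deg q$, and let $q_e$ be the top homogeneous part of $q$. Form the Sylvester resultant in $t$, with formal degrees $e$ and $N$:
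$$\operatorname{Res}_t\big(q(x+tu),\,Y-P(x+tu)\big)=\sum_{r=0}^eR_r(x,u)Y^r.$$
When $q_e(u)\ne0$, this equals $q_e(u)^N\prod_i(Y-P(x+t_iu))$, where the $t_i$ are the complex roots of $q(x+tu)$. So each $R_r$ is a line polynomial, and $R_e=q_e(u)^N$ is nonzero. The determinant formula gives $\deg R_r\le2DN$.

Put $b_r=\|R_r\|$ and $\Psi=\prod_{b_r\ne0}R_r/b_r$. By (P3), $\|\Psi\|\ge c$. Let $X$ be the set given by Lemma 3 for this $\Psi$ and $\varepsilon=h^{\theta/3}$.

*Step 1: a good line through $p$.* Fix $p$ as in the statement. Since $p+2B\supseteq B$, (P2) gives $\sup_{u\in B}|q(p+u)|\ge c$. By (P3) there is $u\in B$ with both $|q(p+u)|\ge c$ and $|\Psi(p,u)|\ge c\varepsilon$. Each factor of $\Psi$ has modulus at most $1$, so
$$c\varepsilon b_r\le|R_r(p,u)|\le b_r\qquad(0\le r\le e).\tag{1}$$

*Step 2: a nearby root.* The polynomial $t\mapsto q(p+tu)$ is not constant. Its at most $D$ complex roots satisfy
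$$\prod_i\frac{|t_i|}{|1-t_i|}=\frac{|q(p)|}{|q(p+u)|}.$$
Hence one root has $|t_*|\le C|q(p)|^{1/D}\le1$. Set $Y=P(p+t_*u)$. By (P2), the coefficients of $t\mapsto P(p+tu)$ are at most $C\|P\|$. Therefore $|Y-P(p)|\le C\|P\||q(p)|^{1/D}$. The two polynomials in the resultant share the root $t_*$, so
$$\sum_rR_r(p,u)Y^r=0.\tag{2}$$

*Step 3: the size of the root.* Consider $\varphi(y)=\max_rb_ry^r$ for $y>0$. The maximizing index increases with $y$, so it changes at no more than $e$ breakpoints. These do not depend on $p$.

Let $A=C/\varepsilon$ with $C$ large. Suppose $Y\ne0$ and $[|Y|/A,A|Y|]$ contains no breakpoint. Then one index $r$ is maximizing on that whole interval, which gives $b_l|Y|^l\le b_r|Y|^r/A$ for all $l\ne r$. By (1), the $r$th term of (2) exceeds the sum of the others in modulus. This is impossible.

So a nonzero $|Y|$ is within a factor $A$ of a breakpoint, and $A^2\le h^{-\theta}$. If $Y=0$, then (1) and (2) force $b_0=0$. When $b_0=0$ there are at most $e-1$ breakpoints, and we add the window $\{0\}$. ∎

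### 4.4 Pieces

A polynomial either vanishes identically on an irreducible variety or vanishes on a lower-dimensional part of it. We now prove a quantitative substitute that needs no lower bound on the distance of a guard from reducibility.

**Proposition 1 (finite-precision decomposition).** There is $a=a(D)>0$ such that each $Z_j$ is the disjoint union of a set $X_j$ with $\omega(X_j)\le h^a$ and at most $D$ **pieces** with the following property. For every piece $E$ and every unit $q\in\mathcal P_D$,
$$\sup_E|q|\le\eta^{1/3}\qquad\text{or}\qquad\omega\big(E\cap\{|q|\le2\eta\}\big)\le h^a.$$

*Proof.* Put $\zeta=\eta^{1/(6D+3)}$. We apply Lemma 4 on the zero set of $g_j$, with $N=2D^2(D+1)^2$ and window ratio $h^{-\theta}=\zeta^{-1/3}$. Call a set *heavy* if its hit probability exceeds $h^{a'/2}$, and *light* otherwise. If $Z_j$ is light, discard it. Otherwise start with the single cell $Z_j$.

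*Step 1: splitting.* Suppose that for some cell $E$ and unit $q$, both $E\cap\{|q|\le2\eta\}$ and $E\cap\{|q|\ge\sqrt\eta\}$ are heavy. The interval $[2\eta,\sqrt\eta]$ contains $2D+1$ consecutive intervals of ratio $1/\zeta$. Each window for $P=q$ meets at most two of them. So one of them, say $[y,y/\zeta]$, misses every window.

Discard the light set $E\cap\{y<|q|<y/\zeta\}$. Replace $E$ by the two heavy cells $E\cap\{|q|\le y\}$ and $E\cap\{|q|\ge y/\zeta\}$. The values of $q^2+\eta^2$ on these two cells differ by a factor of at least $1/(2\zeta^2)\ge1/\zeta$.

*Step 2: there are fewer than $D$ splits.* Suppose $D$ splits occur, using $q_1,\dots,q_D$ and producing $D+1$ heavy cells. For $z\in\{1,\dots,(D+1)^2\}^D$, let
$$P_z=\prod_{i=1}^D(q_i^2+\eta^2)^{z_i}\in\mathcal P_N.$$
The union of the exceptional sets of Lemma 4 for all the $P_z$ is light. Choose one point in each cell outside this union.

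Any two chosen points were separated by some split $i$, so their values of $\log(q_i^2+\eta^2)$ differ by at least $\log(1/\zeta)$. With the other coordinates of $z$ fixed, at most one value of $z_i$ makes their values of $\log P_z$ differ by less than $\frac12\log(1/\zeta)$. There are fewer than $(D+1)^2$ pairs. Hence for some $z$, the $D+1$ values of $P_z$ differ pairwise by factors of at least $\zeta^{-1/2}$. They cannot all lie in $D$ windows of ratio $\zeta^{-1/3}$, a contradiction.

*Step 3: uniformity in $q$.* Splitting therefore stops with at most $D$ cells. For a final cell $E$, let $Q_E$ be the set of unit $q$ for which $E\cap\{|q|\ge\sqrt\eta\}$ is light. Every other unit $q$ has $E\cap\{|q|\le2\eta\}$ light, since no further split is possible.

If $Q_E\ne\emptyset$, choose a basis of its span from $Q_E$ whose absolute determinant is at least half the supremum over such bases. By Cramer's rule, every member of $Q_E$ has coefficients of modulus at most $2$ in this basis. For each basis element $f$, discard $E\cap\{|f|\ge\sqrt\eta\}$. What remains of $E$ is a piece. On it, every $q\in Q_E$ satisfies $|q|\le2(\dim\mathcal P_D)\sqrt\eta\le\eta^{1/3}$.

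At most $D+D\dim\mathcal P_D\lesssim1$ light sets were discarded, so $a=a'/4$ works. ∎

### 4.5 A fitted surface is explained by at most $D$ true guards

**Proposition 2.** There is $a=a(D)>0$ such that for every unit $q\in\mathcal P_D$ there is a set $I(q)$ of at most $D$ indices for which
$$W(q)=\big\{p\in V:\ |q(p)|\le\sqrt h,\ \ |g_j(p)|>\eta/2\text{ for all }j\in I(q)\big\}$$
satisfies $\omega(W(q))\le h^a$.

*Proof.* Take $a'$ from Lemma 4 with $N=D$ and window ratio $\eta^{-1/2}$. Start with $W_0=V\cap\{|q|\le\sqrt h\}$. While $\omega(W_l)>kh^{a'}$, choose $j_l$ such that $E_l=W_l\cap Z_{j_l}$ has $\omega(E_l)>h^{a'}$, and set $W_{l+1}=W_l\cap\{|g_{j_l}|>\eta/2\}$. It suffices to show that this stops at some $l\le D$, since $kh^{a'}\le h^{a'/2}$.

Otherwise $E_0,\dots,E_D$ all exist. Put $\rho=\eta^{D+2}$ and
$$P=\sum_{l=0}^D\rho^{D-l}\,g_{j_0}\cdots g_{j_{l-1}},\qquad\|P\|\le2.$$
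On $E_l$, the terms after the $l$th vanish. The $l$th term has modulus between $\rho^{D-l}(\eta/2)^D$ and $\rho^{D-l}$. The earlier terms total at most $2\rho^{D-l+1}$. Hence
$$2\eta^{D+1}\rho^{D-l}\le|P|\le\tfrac32\rho^{D-l}\qquad\text{on }E_l.$$

Apply Lemma 4 to $q$ and $P$. Each $E_l$ has a point outside the exceptional set. The error term of the lemma is at most $Ch^{1/(2D)}=C\eta^{6D^2}$, which is less than $\frac12\eta^{D+1}\rho^D$ because $D^2+3D+1\le5D^2$. So the windows contain numbers
$$y_l\in[\eta^{D+1}\rho^{D-l},\ 2\rho^{D-l}],\qquad0\le l\le D.$$
These satisfy $y_{l+1}/y_l\ge1/(2\eta)>\eta^{-1/2}$. They require $D+1$ windows, a contradiction. ∎

From now on, $a\in(0,1)$ is a constant valid in both propositions.

## 5 The fence closes: proof of Theorem 1

### 5.1 Few surprises, and no invented mode

**Proposition 3.** Conditionally on the past, the following hold in each block with probability at least $1-2h^{a/4}$. Every fence lies in $\{\min_j|g_j|\le\gamma\}$, and there are at most $kD(D+1)m$ surprises.

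*Proof.* Let $\mathcal N$ be an $h$-net of the unit sphere of $\mathcal G$, with $|\mathcal N|\le(3/h)^n$. For $q\in\mathcal N$, let $A(q)$ be the union of $W(q)$ and the sets $E\cap\{|q|\le2\eta\}$, over all pieces $E$ with $\sup_E|q|>\eta^{1/3}$. By Propositions 1 and 2,
$$\omega(A(q))\le(kD+1)h^a\le h^{a/2},\qquad\omega\Big(\bigcup_jX_j\Big)\le h^{a/2}.$$

These sets depend only on the guards, and the bounds hold for every task and policy. By successive conditioning, the probability that $m$ or more free paths of the block meet $A(q)$ is at most
$$\binom{K_0}{m}h^{am/2}\le h^{am/4}\le h^{3n}.$$
So, except with probability $(3h^2)^n+h^{a/4}\le2h^{a/4}$, both of the following hold:

- no crossing point lies in any $X_j$;
- for every $q\in\mathcal N$, fewer than $m$ crossing points lie in $A(q)$.

Assume this event. By (P1), a unit polynomial in $\mathcal G$ changes by at most $D^2\Lambda h$ between a record and its crossing point.

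*No mode is invented.* Let $S$ be a bundle with fitted polynomial $q$, and choose $\bar q\in\mathcal N$ within $h$ of $q$. At the $(D+1)m$ crossing points of $S$,
$$|\bar q|\le h^{2/3}+h+D^2\Lambda h\le\sqrt h.$$
Fewer than $m$ of these points lie in $W(\bar q)$. At each of the others, $|g_j|\le\eta/2$ for some $j\in I(\bar q)$. Since $|I(\bar q)|\le D$, one true guard satisfies $|g_j|\le\eta$ at $m$ or more records of $S$. That guard is among the polynomials defining $\mathcal F(S)$. Hence $\mathcal F(S)\subseteq\{|g_j|\le\gamma\}$.

*Each piece causes few surprises.* Suppose $(D+1)m$ records have crossing points in one piece $E\subseteq Z_j$. They form a bundle $S$, fitted by $g_j$. Let $f\in\mathcal G$ be a unit polynomial with $|f|\le\eta$ at $m$ records of $S$, and choose $\bar f\in\mathcal N$ within $h$ of $f$.

Then $|\bar f|\le2\eta$ at $m$ crossing points in $E$. These cannot all lie in $A(\bar f)$, so $\sup_E|\bar f|\le\eta^{1/3}$. It follows that $|f|\le\gamma$ at every point of $B$ within $\Lambda h$ of $E$. All such points therefore belong to $\mathcal F(S)$, and no later contact in the block with crossing point in $E$ is a surprise. There are at most $kD$ pieces. ∎

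### 5.2 A thin fence costs little

The fence may stop a policy that passes close to a guard without touching it. Such a near miss needs both a small distance and a small normal velocity. The proof below follows the two-constraint argument used for faint contacts by Aguilar Martín (2026b).

**Lemma 5.** If $\mathcal F\subseteq\{\min_j|g_j|\le\gamma\}$, then $J(\pi)\le J^{\mathcal F}(\pi)+h^c$ for every task and policy.

*Proof.* Put $\delta=\sqrt\gamma$. Call the multiples of $\lfloor\delta/h\rfloor$ grid indices; there are at most $3/\delta$. By regularity and (P4) in the coordinate directions,
$$N(\mu,\sigma^2I)\big(B\cap\{|g_j|\le\varepsilon\}\big)\lesssim\varepsilon\qquad\text{for }\varepsilon\le1/(2\Lambda).\tag{3}$$
We exclude three events.

1. We have $x_0\in B$ and $\min_j|g_j(x_0)|\le\gamma$. This has probability $\lesssim\gamma$ by (3).
2. For some grid index $u$ and some $t\in[u,u+2\delta/h]$, we have $|v_t-v_u|>\delta^{2/5}$. The force contributes at most $2\Lambda\delta$. Doob's inequality for the twentieth moment of the dither gives probability $\lesssim\delta^{10}/\delta^8$ for each $u$, and $\lesssim\delta$ in total.
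3. For some grid index $u$ and some $j$,
$$x_u\in B,\qquad|g_j(x_u)|\le2\delta^{4/3},\qquad|\nabla g_j(x_u)\cdot v_u|\le\delta^{1/3}.$$
At such positions $|\nabla g_j|\ge1/(2\Lambda)$, so by (3) this set of states has Gaussian mass $\lesssim\delta^{5/3}$. Lemma 2 with $\nu=5$ and a union bound give probability $\lesssim\delta^{1/3}$.

Outside these events, let $t_*\le L$ be the first index with $|g_j(x_{t_*})|\le\gamma$ for some $j$. If there is none, the fence never stops the path. Otherwise $t_*\ge1$. Let $u$ be the last grid index strictly before $t_*$, and put $\kappa=\nabla g_j(x_u)\cdot v_u$.

Between indices $u$ and $\min(L,u+2\delta/h)$, each step changes $g_j$ by $h(\kappa+e_t)$. By (P1) and the exclusion of the second event, $|e_t|\lesssim\delta^{2/5}$, so $|e_t|\le\delta^{1/3}/2$. If $|\kappa|\le\delta^{1/3}$, then $|g_j(x_u)|\le\gamma+\frac32\delta^{4/3}\le2\delta^{4/3}$, which is the third event. Hence $g_j$ is monotone along this stretch and changes by at least $h\delta^{1/3}/2$ per step.

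Since $g_j$ has just entered $[-\gamma,\gamma]$, it has crossed zero or is moving toward zero. The remaining time to cross is at most $2\gamma\delta^{-1/3}+h\le\delta$, unless the path ends first. Thus $\tau\le t_*+\delta/h$. The fenced model does not stop before $t_*$, so it loses at most $\delta$ in reward. Returns are at most $1$, and the lemma follows. ∎

### 5.3 The regret bound

Run the true and fenced models on the same free path. Unless there is a surprise, the fenced model stops no later than the true one. So for every fence,
$$J^{\mathcal F}(\pi)\le J(\pi)+\Pr{}_\pi(\text{surprise}).$$
When $\mathcal F_i\subseteq\{\min_j|g_j|\le\gamma\}$, Lemma 5 now gives
$$\sup_\pi J_i(\pi)-J_i(\pi_i)\le\mathrm{gap}_i+h^c+\Pr(\text{surprise in episode }i\mid\text{past}).$$
In any other episode the left side is at most $1$.

By Proposition 3, a block of $K'\le K_0$ episodes has expected regret at most its expected total gap plus
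$$kD(D+1)m+K'\big(h^c+4h^{a/4}\big).$$
There are at most $1+K/K_0$ blocks. Finally, $kD(D+1)m\le Ckn$ and $Ckn/K_0\le h^{a/8}$. Summing over blocks and decreasing $c$ proves Theorem 1. ∎

## 6 What cannot be removed: four lower bounds

**Theorem 2.** Let $h\le1/100$. In (a), (c) and (d), a single known task is repeated, and the bound holds for every learner on some choice of the mode.

**(a) The parameter count.** Let $d>D$ and $\mathcal G=\mathcal P_D$. With $\Lambda$ polynomial in $k$ and $d$,
$$\mathrm{Reg}_K\ge c_D\min\{K,\ kn/\log(1/h)\}.$$

**(b) Verification in advance.** Suppose a gate runs $N$ episodes, choosing tasks and policies adaptively without knowing the mode, and then accepts or rejects the mode-blind model. There is a wall $\{w\cdot x=1/2\}$, $|w|=1$, whose presence changes the acceptance probability by at most $N(4\Lambda+1)e^{-d/32}$.

**(c) One conjunction.** Let the mode fire on landing in $\{|x|\ge0.6\}\cap\{w\cdot x\le1/2\}$ for an unknown unit vector $w$. For large $d$ and $\Lambda=O(\sqrt d)$, we have $\mathrm{Reg}_K\ge0.3K$ for all $K\le e^{d/40}$.

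**(d) No dither.** With $s=0$, $\Lambda=2$ and $k\le d$ walls, $\mathrm{Reg}_K\ge0.1\min\{K,2^{k-1}\}$.

*Proof.* Below, "time" means $th$, and "rate $\rho$" means reward $\rho h$ per step.

**(a)** Write $x=(x^{(1)},y)$. For each $D$-element set $S\subseteq\{1,\dots,d-1\}$, let $y^S=\prod_{i\in S}y_i$ and $y_S=\mathbf 1_S/(2\sqrt D)$. There are $n'=\binom{d-1}{D}\ge c_Dn$ such sets. Put $\mu=(2\sqrt D)^{-D}$, $\varepsilon=1/(16kn')$ and $\Delta=\varepsilon\mu$. For independent uniform signs $z_{jS}$, take the normalizations of
$$g_j=x^{(1)}-\frac{j}{2k}-\varepsilon\Big(2\mu+\sum_Sz_{jS}\,y^S\Big).$$
These are regular, since $\|g_j\|\le2$ and $\partial_1g_j=1$. On the line $y=y_S$, guard $j$ lies at distance $(2+z_{jS})\Delta$ beyond $x^{(1)}=j/(2k)$.

Each episode draws and reveals a uniform pair $(j,S)$, and its initial center is at rest at $(j/(2k),y_S)$. The first action fixes the rest of the episode. *Wait* applies no force and pays rate $0.1$. *Go* applies force $4\Delta e_1$ and pays rate $1$ after time $0.8$.

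Without noise, *go* has advanced at least $1.24\Delta$ by time $0.8$, and at most $2.02\Delta$ by time $1$. Every other guard has modulus at least $1/(4k)$ along this path. Take $s=1/\Lambda$, with $\Lambda$ a large enough polynomial that the path stays within $\Delta/(10D^2)$ of the noiseless one with probability $0.99$. On that event the noise changes each $g_j$ by at most $0.2\Delta$. Then *go* earns at least $0.2$ if $z_{jS}=1$, and nothing if $z_{jS}=-1$. The wrong first action therefore costs at least $0.09$ in expectation.

Given the drawn pairs, the noise and the learner's coins, an episode reveals only its contact index or the absence of a contact. So $i$ episodes carry at most $i\log_2(T+2)$ bits about $z$. The signs are independent, so the mutual informations about the individual signs sum to at most this amount. The next pair $(j,S)$ is uniform and independent of the past. For $i\le c\,kn'/\log T$, Fano's inequality shows that the next action is wrong with probability at least $1/4$. Summing over episodes proves (a).

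**(b)** A free path has length at most $\Lambda$. It is therefore covered by at most $4\Lambda+1$ balls of radius $1/4$ centered in $B$. For a uniform unit vector $w$ and fixed $y\in B$, the spherical cap bound gives $\Pr(w\cdot y\ge1/4)\le e^{-d/32}$ (Ball, 1997). Thus
$$\Pr{}_w\big(\text{a fixed free path meets }\{w\cdot x\ge1/2\}\big)\le(4\Lambda+1)e^{-d/32}.\tag{4}$$
The gate's paths in the world without a mode are independent of $w$. With shared randomness, the two worlds agree until one of these paths meets the wall. Sum (4) over the $N$ paths and average over $w$.

**(c)** Let the action be the force, let the initial center be at rest at the origin, and pay rate $1$ on $\{|x|\ge0.7\}$. Take $s=1/\Lambda$, with $\Lambda$ a large multiple of $\sqrt d$. A policy that knows $w$ drives along the ray to $0.8w$ by time $1/2$ and stops there. With probability $0.9$ it stays within $0.04$ of its noiseless path and has no contact. Its value is at least $0.4$.

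Any reward requires visiting $\{w\cdot x>1/2\}$. Until a free path does so, the learner's experience is the same as under the mode $\{|x|\ge0.6\}$, which does not depend on $w$. By (4), for uniform $w$ the learner earns anything with probability at most $K(4\Lambda+1)e^{-d/32}\le0.1$.

**(d)** Start at rest at the origin. The first action chooses $u\in\{\pm1\}^k$, and the force is then $u/\sqrt k$ in the first $k$ coordinates. Pay rate $1$ after time $0.8$. For a uniform $z\in\{\pm1\}^k$, take the walls $z_jx^{(j)}=-1/(4\sqrt k)$.

The choice $u=z$ has no contact and earns at least $0.2$. Every other choice freezes just before $|x|$ reaches $1/4$, at the same index, and earns nothing. A failure reveals only that $u\ne z$. In $2^{k-1}$ episodes the learner finds $z$ with probability at most $1/2$. ∎

Part (b) and Theorem 1 concern the same plants and the same guards. At a fine time step, excluding one wall before the task is known takes exponentially many rollouts. Meeting that wall during deployment and fencing it costs regret $O(d)+Kh^c$ over all $K$ tasks together.

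Part (d) explains the role of Lemma 3. A deterministic plant can strike several walls at once, at a corner, and the contact then says almost nothing about any one of them.

## 7 Related work

**Code world models and fences.** The danger law is due to Aguilar Martín (2026a,b). We take the freeze semantics, the semi-implicit plant and the fencing problem from the second of these papers, which also observes that three exact boundary contacts determine a circle. Persistent fences extended along a boundary appear in Aguilar Martín (2026c), and Theorem 2(c) is a high-dimensional relative of that paper's ring with a channel. The packing bound applies to general Lipschitz boundaries. We use algebraic structure, and obtain a regret guarantee polynomial in the dimension.

**Optimism and one-sided learning.** Blocking only what the evidence forces is the idea of the closure algorithm (Natarajan, 1987), and the span argument in the introduction is familiar from KWIK learning (Li, Littman and Walsh, 2008). The accounting of Section 5.3 is that of R-max (Brafman and Tennenholtz, 2002). CMAX (Vemula et al., 2020) plans around refuted transitions, with guarantees in terms of state counts or covering numbers.

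**Learning in discontinuous systems.** Block, Simchowitz and Tedrake (2023) use noise to obtain polynomial regret in piecewise affine systems. Their guarantees concern prediction and simulation along the policies played. Ours compares returns with the optimal policy, so it must also rule out invented modes on paths never played. Bennett, Misra and Kallus (2023) learn from binary safety labels without violations. They use an offline labeling oracle, and their bounds depend on a policy-cover dimension and a disagreement coefficient. We allow contacts and need none of these.

**Unions of varieties.** Generalized PCA (Vidal, Ma and Sastry, 2005) fits a product polynomial. Diakonikolas and Kane (2020) give faster algorithms for mixtures of hyperplanes under Gaussian sampling. Breiding et al. (2018) and González-Sanz et al. (2025) estimate algebraic sets from samples, and Lee, Mehrotra and Zampetakis (2025) learn from positive samples given a suitable reference distribution. Here the samples are steered by a planner, and the guarantee must hold under every other policy. Searching for an improbably large consistent subset is the idea of RANSAC (Fischler and Bolles, 1981). Studying components through a generic line is the idea of witness sets (Sommese, Verschelde and Wampler, 2001). We are not aware of earlier versions of Lemma 4 or Propositions 1 and 2.

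**Tools.** Lemma 1 is a variant of polynomial anti-concentration (Carbery and Wright, 2001). Lemma 2 is a discrete Girsanov argument, and Step 3 of Lemma 4 is the classical Newton polygon bound. The basis in Proposition 1 is a barycentric spanner (Awerbuch and Kleinberg, 2008). Hidden spherical caps, used in Theorem 2(b,c), are a standard source of lower bounds.

## 8 Limitations

**The time step must be small.** The exponents depend only on $D$, but they are poor even for $D=2$. Theorem 1 gives no numerical guarantee for the instruments of Aguilar Martín (2026b), which use a coarse step and no Gaussian dither. At fixed $h$, the bound leaves a loss of $h^c$ per episode.

**Computation is not bounded polynomially.** The fence is an explicit semialgebraic set, but its definition enumerates subsets of the records. Planning in the fenced model is left to the planner, whose error appears as $\mathrm{gap}_i$.

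**Contact earns nothing afterward.** If real episodes continue after a contact, the upper bound compares the learner with the reward any policy collects before its first contact. It does not cover a benchmark that profits from the mode, for example by braking against a wall.

**The guard language is restricted.** Guards read position only and are combined by "or". Unions of discs and half-spaces are covered. A square obstacle is a conjunction and is not. Theorem 2(c) excludes a general extension to conjunctions that is polynomial in the dimension, though special families may be tractable.

## 9 Conclusion

For regular polynomial guards in a dithered, finely stepped plant, an omitted mode costs regret proportional to the number of its unknown coefficients, plus a discretization term. The learner needs no contact labels, no observations inside the mode, and no prior coverage of its boundary. A gate can need exponentially many rollouts to find the same mode in advance. In this class of models, the planner's own contacts are enough to restore near-optimal play.
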